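# Generation error bounds by monotone chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**

An indirect generator estimates the distribution of an instance given an outcome by applying Bayes' rule to two penalized maximum likelihood estimates, one of which uses unlabeled data. Dai, Shen and Wong bounded its Hellinger error under bracketing entropy conditions. We give a short, self-contained proof of their theorem, with the same radius, the same form of exponential tail, and explicit constants. The proof chains along decreasing upper brackets. Each link is nonnegative and is subtracted from the log-likelihood, so only its lower tail matters, and a second moment controls that tail. Truncation of likelihood ratios, adaptive truncation of the chain, Bernstein's inequality, and peeling in the Hellinger distance are all unnecessary. The probabilistic tools that remain are Markov's inequality and the union bound. The same argument bounds the error of the direct generator.

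**Keywords:** Bracketing entropy, Conditional density estimation, Hellinger distance, Penalized likelihood, Semisupervised generation.

## 1 Introduction

To generate an instance with a prescribed outcome, such as a sentence on a given topic, one needs the conditional distribution of the instance given the outcome. Dai, Shen and Wong [5] estimate it in two ways. Their direct generator fits it to labeled data. Their indirect generator inverts a predictive model against a marginal density, which can also be learned from unlabeled data. Their main result, Theorem 1 of [5], bounds the error of the indirect generator by twice the sum of the rates of its two components. The difficult step is to bound a likelihood ratio uniformly over a class of densities when only a bracketing entropy integral is controlled.

Earlier work offers two routes to such a bound. The first is due to Wong and Shen [15] and was extended to penalties by Shen [10]. It truncates the log-likelihood ratio from below, estimates the moments of the truncated ratio, and applies a bracketing maximal inequality on each shell of a partition. The proof in [5] takes this route, with shells indexed by both distance and penalty, and imports the chaining from [10, 15]. The recent bounds of [11] also rest on [15]. The second route [2, 12, 14] averages each candidate with the true density, converts Hellinger brackets into brackets for a Bernstein norm, and again applies a maximal inequality on shells. See [4] for conditional densities and [6] for a recent extension. The maximal inequalities behind both routes use the adaptive truncation of Bass [1] and Ossiander [8], which is retained in the streamlined treatments [9, 13]. Arguments at a single scale, as in [16], are short but do not give the theorem. For a rate $\epsilon$ they need upper brackets with excess mass of order $\epsilon^2$, whereas a Hellinger bracket of width $\epsilon$ can have excess mass of order $\epsilon$.

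Our contribution is a proof that needs no truncation and no imported maximal inequality. It rests on two observations. First, a chain of decreasing upper brackets has nonnegative links, and a sum of independent nonnegative variables has a sub-Gaussian lower tail under a second moment alone. Second, the means of the links cancel the excess mass of the coarsest bracket, up to a quadratic remainder and the width of the finest bracket. Together they bound the log-likelihood ratio by a negative multiple of the squared Hellinger distance plus a remainder, at all distances simultaneously.

Several ingredients are known. Running minima of brackets, and the way they are counted, are standard; see Section 6 of [13], where they are followed by adaptive truncation. The lower tail inequality is in Maurer [7]. Our transform of the likelihood ratio is a square-root version of the averaging in [2, 12]. The treatment of the approximating density comes from [15], and the slicing by penalty from [10]. The inversion step combines the triangle inequality used in [5] with a conditioning inequality that appears in [3]. Each of these is proved where it is used. We have not found the two observations above in earlier proofs.

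Section 2 defines the generators, and Section 3 states the results. Section 4 explains by examples how the hypotheses of [5] have to be read. The proofs are in the Appendix and do not depend on Section 4.

## 2 Methods

Let $(X,Y)$ have density $p^0_{X,Y}$ with respect to a product $\mu\otimes\nu$ of $\sigma$-finite measures. We observe independent copies $(X^i,Y^i)_{i=1}^n$ of $(X,Y)$ and $\tilde n\ge0$ further independent copies $(X^i)_{i=n+1}^{n+\tilde n}$ of $X$.

Let $\mathcal F_b$, $\mathcal F_m$ and $\mathcal F_{\rm f}$ be spaces of densities of $Y$ given $X$, of $X$, and of $X$ given $Y$. They may depend on the sample sizes. Each has a regularizer $J$ with values in $[0,\infty)$ and a tuning parameter $\lambda\ge0$, marked with the same subscript. As in [5], the maximizers below are assumed to exist. Probabilities of nonmeasurable sets are outer probabilities.

**Indirect generator.** Put

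$$
\widehat p_{Y|X}\in\operatorname*{argmax}_{p\in\mathcal F_b}\Big\{\frac1n\sum_{i=1}^n\log p(Y^i|X^i)-\lambda_bJ_b(p)\Big\},\qquad
\widehat p_X\in\operatorname*{argmax}_{p\in\mathcal F_m}\Big\{\frac1{n+\tilde n}\sum_{i=1}^{n+\tilde n}\log p(X^i)-\lambda_mJ_m(p)\Big\}.\tag{1}
$$

The indirect generator is

$$
\widehat p^{\,b}_{X|Y}(x|y)=\frac{\widehat p_{Y|X}(y|x)\,\widehat p_X(x)}{\widehat p_Y(y)},\qquad
\widehat p_Y(y)=\int\widehat p_{Y|X}(y|x)\,\widehat p_X(x)\,d\mu(x).\tag{2}
$$

Where $\widehat p_Y(y)=0$, any fixed density may be used.

**Direct generator.** This estimate uses the labeled sample only:

$$
\widehat p^{\,\rm f}_{X|Y}\in\operatorname*{argmax}_{p\in\mathcal F_{\rm f}}\Big\{\frac1n\sum_{i=1}^n\log p(X^i|Y^i)-\lambda_{\rm f}J_{\rm f}(p)\Big\}.\tag{3}
$$

Both estimates in (1) are instances of (3). For the first, exchange $X$ and $Y$. For the second, take $Y$ constant and the sample size $n+\tilde n$.

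## 3 Theory

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For nonnegative functions $p(x|y)$ and $q(x|y)$, put

$$
d^2(p,q)=\mathbb E_Y\,h^2\big(p(\cdot|Y),q(\cdot|Y)\big).
$$

On $\mathcal F_b$ the roles of $X$ and $Y$ are exchanged, and on $\mathcal F_m$ we have $d=h$. The bracketing entropy $H(u,\mathcal G)$ is the logarithm of the least number of pairs $0\le p^L\le p^U$ with $d(p^L,p^U)\le u$ such that every $p\in\mathcal G$ lies between the two functions of some pair.

For a space $\mathcal F$ with regularizer $J$, let $\mathcal F_k=\{p\in\mathcal F:J(p)\le k\}$. We say that $\mathcal F$ satisfies the *entropy condition at* $(n,\epsilon,\lambda)$, where $\epsilon>0$, if

$$
\Big|\int_{2^{-8}L_k}^{(2L_k)^{1/2}}H^{1/2}(u/c_3,\mathcal F_k)\,du\Big|\le c_2n^{1/2}L_k,\qquad L_k=c_1\epsilon^2+\lambda(k-1),\quad k=1,2,\dots.\tag{4}
$$

This is the condition in (6), (7) and (9) of [5], with the integral taken over the interval between its limits when they cross. The constants are not specified in [5]. We allow any

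$$
0<c_1\le1,\qquad 0<c_2\le10^{-3},\qquad c_3\ge10,\tag{5}
$$

and they may differ between spaces. This range contains the values $c_1=1$, $c_2=(2/3)^{5/2}/512$, $c_3=10$ of the unpenalized condition in [15]. Other constants are covered by the Remark below.

To measure approximation error, fix $\alpha\in(0,1)$ and put $\rho(p^0,p)=\alpha^{-1}\mathbb E\{(p^0/p)^\alpha-1\}$, with the expectation taken under the true law. Let $p^*_{Y|X}\in\mathcal F_b$, $p^*_X\in\mathcal F_m$ and $p^*_{X|Y}\in\mathcal F_{\rm f}$ satisfy

$$
\rho(p^0_{Y|X},p^*_{Y|X})\le\gamma_b,\qquad \rho(p^0_X,p^*_X)\le\gamma_m,\qquad \rho(p^0_{X|Y},p^*_{X|Y})\le\gamma_{\rm f}.
$$

Throughout, $c=\min(\alpha/8,\,1/5000)$.

**Theorem 1** (Indirect generator). *Let $\mathcal F_b$ and $\mathcal F_m$ satisfy the entropy condition at $(n,\epsilon_b,\lambda_b)$ and $(n+\tilde n,\epsilon_m,\lambda_m)$, respectively. Let $\eta_b\ge\max(\epsilon_b,\gamma_b^{1/2})$ and $\eta_m\ge\max(\epsilon_m,\gamma_m^{1/2})$, and suppose that*

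$$
\lambda_b\max\big(J_b(p^*_{Y|X}),1\big)\le\eta_b^2/8,\qquad \lambda_m\max\big(J_m(p^*_X),1\big)\le\eta_m^2/8.
$$

*Then*

$$
\Pr\Big(d(\widehat p^{\,b}_{X|Y},p^0_{X|Y})\ge2(\eta_b+\eta_m)\Big)\le4\exp(-cn\eta_b^2)+4\exp\big(-c(n+\tilde n)\eta_m^2\big).\tag{6}
$$

*In particular, $d(\widehat p^{\,b}_{X|Y},p^0_{X|Y})=O_p(\eta_b+\eta_m+n^{-1/2})$.*

The smallest allowed $\eta_b$ and $\eta_m$ give Theorem 1 of [5], with $c_7=c_8=c$ and $c_9=1/8$ in its notation. The prefactor 8 becomes 4, and the conditions on $J_b(p^0_{Y|X})$ and $J_m(p^0_X)$ are not needed. Whenever the right side of (6) is below one, we have $n^{-1/2}\le\eta_b$, so the rate is $O_p(\eta_b+\eta_m)$ as in [5].

**Theorem 2** (Direct generator). *Let $\mathcal F_{\rm f}$ satisfy the entropy condition at $(n,\epsilon_{\rm f},\lambda_{\rm f})$. If $\eta_{\rm f}\ge\max(\epsilon_{\rm f},\gamma_{\rm f}^{1/2})$ and $\lambda_{\rm f}\max(J_{\rm f}(p^*_{X|Y}),1)\le\eta_{\rm f}^2/8$, then*

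$$
\Pr\Big(d(\widehat p^{\,\rm f}_{X|Y},p^0_{X|Y})\ge\sqrt2\,\eta_{\rm f}\Big)\le4\exp(-cn\eta_{\rm f}^2).\tag{7}
$$

Theorem 2 of [5] is printed with radius $\eta_{\rm f}$, but Example 2 shows that a factor larger than one is required. The factor $\sqrt2$ costs nothing in Theorem 1, because Bayes inversion loses only $\sqrt2$ rather than the factor 2 used in [5].

Both theorems follow from one inequality. For a density $p$ of $X$ given $Y$, write $p^0=p^0_{X|Y}$ and

$$
\ell_n(p)=\frac1n\sum_{i=1}^n\log\frac{p(X^i|Y^i)}{p^0(X^i|Y^i)}.
$$

**Lemma 1** (Monotone chaining). *Let $\mathcal G$ be a class of conditional densities, let $\delta>0$, and let $M\ge0$ be an integer. Put $\delta_j=2^{-j}\delta$, and suppose that $H_j=H(\delta_j,\mathcal G)$ is finite for $0\le j\le M$. For each $z>0$, outside an event of probability at most $2e^{-nz}$,*

$$
\ell_n(p)\le-\tfrac34d^2(p,p^0)+R+516z\quad\text{for all }p\in\mathcal G,\tag{8}
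$$

*where*

$$
R=2\delta_M+4H_0/n+(3\delta^2+23S)\mathbf 1_{\{M\ge1\}},\qquad S=\sum_{j=0}^M\delta_j\sqrt{H_j/n}.
$$

**Remark** (Arbitrary constants). Suppose that (4) holds at $(n,\epsilon,\lambda)$ with any positive $c_1,c_2,c_3$. Then both theorems hold with $(\epsilon^2,\lambda)$ replaced by $(K\epsilon^2,K\lambda)$, where $K\ge1$ depends only on these constants. A literal reading of [5] assumes (4) for every $\epsilon$ and $\lambda$. Under that reading one applies (4) at $(n,\epsilon/\sqrt K,\lambda/K)$, and no restriction on the constants remains.

## 4 Theoretical examples

Three examples account for the differences between our statements and the printed statements of [5]. In each, $Y$ is constant, $\tilde n=0$, and $\mathcal F_b$ is a single point, so both generators reduce to ordinary density estimates. The sample spaces are finite. Replacing points by unit intervals gives Lebesgue densities.

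**Example 1** (The conventions in (4) and (5)). Let $p^0$ be uniform on $Nn$ points, with $N\ge2$ a fixed integer. Let $\mathcal F$ consist of $p^0$ and the uniform densities on all $n$-point subsets. Each of the latter has $d^2=2-2N^{-1/2}>1/2$, and one of them has $\ell_n=\log N$. Take $p^*=p^0$ and $\epsilon=\eta_b=\eta_m=0.1$, so that the radius in (6) is $0.4$.

If $N=2$ and $\lambda=0$, then $H\le2n$, and (4) holds with $c_1=1$ and $c_2=20$. Yet the error exceeds $0.7$ for every sample and every $n$. So the constants cannot be arbitrary.

Next take $\log N>2^{18}$, a small $\lambda>0$, $J(p^0)=0$, and $\lambda J=2^{18}$ on the other densities. Then $\mathcal F_k=\{p^0\}$ unless $L_k>2^{17}$, in which case the limits in (4) have crossed. The signed integral is therefore never positive, and the error again exceeds $0.7$. So the integral cannot be read with a sign.

**Example 2** (The radius in Theorem 2). Let $p^0=(\frac12,\frac12,0)$, $a=n^{-1/2}$ with $n>4$, and

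$$
q_s=\big(\tfrac12(1-a)(1+s),\ \tfrac12(1-a)(1-s),\ a\big).
$$

Take $\mathcal F=\{q_0,q_{2a}\}$, $p^*=q_0$ and $\lambda=0$. Since $\rho(p^0,q_0)\le a/(1-a)$, we may put $\eta^2=\epsilon^2=\gamma=a/(1-a)$. Then $n\eta^2\to\infty$ and $H\le\log2$, so (4) holds for large $n$, whatever the constants. Also, for large $n$,

$$
d^2(q_{2a},p^0)=2-\sqrt{1-a}\,\big(\sqrt{1+2a}+\sqrt{1-2a}\big)=a+\tfrac54a^2+O(a^3)>\eta^2.
$$

The sample log-likelihood ratio of $q_{2a}$ to $q_0$ converges in law to a normal variable with mean $-2$ and variance 4. Hence $\Pr(d\ge\eta)$ stays bounded away from zero, and no bound $8\exp(-c'n\eta^2)$ with fixed $c'>0$ holds at radius $\eta$.

**Example 3** (The term $n^{-1/2}$). Put $C=2\cdot10^6$. Let $\mathcal F=\{p^0,q\}$ consist of the Bernoulli laws with means $e^{-C-2}/n$ and $1/n$. Take $p^*=p^0$, $\eta=\epsilon=1/n$, $\lambda=\epsilon^2/8$, $J(p^0)=0$, $\lambda J(q)=C/n$, $c_1=1$ and $c_2=10^{-3}$. The entropy of $\mathcal F_k$ is at most $\log2$ and vanishes unless $nL_k\ge C$, so (4) holds for $n\ge16$. With probability bounded away from zero, the sample contains exactly one success. Then $n\ell_n(q)\ge C+1$, so the estimate is $q$ and its error is of order $n^{-1/2}$. Thus the rate $O_p(\eta)$ can fail when $n\eta^2\to0$.

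## Appendix

**Proof of Lemma 1.** Let $P$ and $P_n$ denote expectation and sample average, and let $\|\cdot\|$ be the norm of $L_2(P)$. For $p\in\mathcal G$, put $r=\sqrt{p/p^0}$ and $D=d(p,p^0)$. By the definition of $d$,

$$
Pr=1-D^2/2,\qquad \|r-1\|\le D.\tag{9}
$$

The function $\phi(v)=\log\{(1+v)/2\}$ is increasing and concave on $[0,\infty)$. Since $2\sqrt v\le1+v$ and $(3-v)(1+v)\le4$,

$$
\log v\le2\phi(v),\qquad (3-v)/4\le\phi'(v)\le1.\tag{10}
$$

*Two tail bounds.* Let $u,w\in L_2(P)$ be fixed nonnegative functions, and let $t,\sigma>0$ with $\|w\|\le\sigma$. Then

$$
\Pr\Big(P_n\phi(u)>\frac{Pu-1}2+t\Big)\le e^{-nt},\qquad
\Pr\Big(P_nw<Pw-\sigma\sqrt{2t}\Big)\le e^{-nt}.\tag{11}
$$

The first is Markov's inequality for $\exp\{nP_n\phi(u)\}$, because $Pe^{\phi(u)}=1+(Pu-1)/2\le e^{(Pu-1)/2}$. For the second, the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives $Pe^{-\theta w}\le\exp(-\theta Pw+\theta^2\sigma^2/2)$ for $\theta>0$. Apply Markov's inequality to $\exp(-n\theta P_nw)$ with $\theta=\sqrt{2t}/\sigma$.

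*The chain.* Fix a minimal $\delta_j$-bracketing of $\mathcal G$ for each $j\le M$. Given $p$, let $p_j^U$ be the upper function of a bracket at level $j$ that contains $p$, and define

$$
u_j=\min_{0\le i\le j}\sqrt{p_i^U/p^0}\quad(0\le j\le M),\qquad w_j=\phi(u_{j-1})-\phi(u_j)\quad(1\le j\le M).
$$

Then $u_0\ge\dots\ge u_M\ge r$ and $\|u_j-r\|\le\delta_j$. By (10), $0\le w_j\le u_{j-1}-r$, so $\|w_j\|\le2\delta_j$.

As $p$ varies, $(u_0,\dots,u_j)$ takes at most $\exp(H_0+\dots+H_j)$ values. Put $t_j=\sum_{i=0}^j(H_i/n+z)$. Apply the first bound in (11) to every $u_0$ with $t=t_0$, and the second to every $w_j$ with $t=t_j$. We may assume that $e^{-nz}\le1/2$, so the total failure probability is at most $\sum_{j\ge0}e^{-(j+1)nz}\le2e^{-nz}$. Outside the failure event, every $p\in\mathcal G$ satisfies

$$
\begin{aligned}
\ell_n(p)=2P_n\log r&\le4P_n\phi(u_M)=4P_n\phi(u_0)-4\sum_{j=1}^MP_nw_j\\
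&\le\underbrace{2(Pu_0-1)-4P\{\phi(u_0)-\phi(u_M)\}}_{I_1}+4t_0+\underbrace{8\sum_{j=1}^M\delta_j\sqrt{2t_j}}_{I_2}.
\end{aligned}\tag{12}
$$

*The deterministic terms.* By concavity and (10),

$$
4\{\phi(u_0)-\phi(u_M)\}\ge(3-u_0)(u_0-u_M)=2(u_0-u_M)-(u_0-1)(u_0-u_M).
$$

The term $2Pu_0$ in $I_1$ therefore cancels. By (9) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
I_1&\le2(Pu_M-1)+P\{(u_0-1)(u_0-u_M)\}\\
&\le-D^2+2\delta_M+(D+\delta)\delta\le-\tfrac34D^2+2\delta_M+2\delta^2.
\end{aligned}
$$

Next, $\sqrt{t_j}\le\sum_{i\le j}(\sqrt{H_i/n}+\sqrt z)$ and $\sum_{j\ge i}\delta_j\le2\delta_i$. Exchanging the order of summation gives

$$
I_2\le16\sqrt2\,(S+2\delta\sqrt z)\le23S+\delta^2+512z.
$$

Since $4t_0=4H_0/n+4z$, substitution into (12) proves (8) for $M\ge1$. For $M=0$ we have $I_2=0$ and $I_1=2(Pu_0-1)\le-D^2+2\delta_0$, which again gives (8). □

**Proof of Theorem 1.** We use Theorem 2, which is derived from Lemma 1 below. Let $\widehat p_{X,Y}=\widehat p_X\,\widehat p_{Y|X}$. The triangle inequality through $p^0_X\,\widehat p_{Y|X}$ gives

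$$
h(\widehat p_{X,Y},p^0_{X,Y})\le h(\widehat p_X,p^0_X)+d(\widehat p_{Y|X},p^0_{Y|X}).
$$

Fix $y$, and put $A=p^0_Y(y)^{1/2}$, $B=\widehat p_Y(y)^{1/2}$ and

$$
\tau=\int\big\{p^0_{X|Y}(x|y)\,\widehat p^{\,b}_{X|Y}(x|y)\big\}^{1/2}d\mu(x)\in[0,1].
$$

Then

$$
\int\Big(\sqrt{p^0_{X,Y}(x,y)}-\sqrt{\widehat p_{X,Y}(x,y)}\Big)^2d\mu(x)=(B-A\tau)^2+A^2(1-\tau^2)\ge A^2(1-\tau).
$$

The squared Hellinger distance between the two conditional densities at $y$ is $2(1-\tau)$. Integrating over $y$, we obtain

$$
d(\widehat p^{\,b}_{X|Y},p^0_{X|Y})\le\sqrt2\,h(\widehat p_{X,Y},p^0_{X,Y})\le\sqrt2\,\big\{h(\widehat p_X,p^0_X)+d(\widehat p_{Y|X},p^0_{Y|X})\big\}.
$$

The event in (6) thus forces $d(\widehat p_{Y|X},p^0_{Y|X})\ge\sqrt2\,\eta_b$ or $h(\widehat p_X,p^0_X)\ge\sqrt2\,\eta_m$. Theorem 2, applied to each estimate in (1), proves (6).

For the last assertion, add $tn^{-1/2}$ to both $\eta_b$ and $\eta_m$, where $t>0$. The hypotheses still hold, and the right side of (6) is at most $8e^{-ct^2}$. □

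**Proof of Theorem 2.** We omit the subscripts. Since $d\le\sqrt2$ between densities, we may assume that $\eta\le1$, and hence $\lambda\le1$.

*Choice of scales.* Fix $k$, and write $L=L_k$, $a=2^{-8}L/c_3$ and $b=\sqrt{2L}/c_3$. We choose the parameters of Lemma 1 for $\mathcal G=\mathcal F_k$ in two cases.

- If $L\le2^{15}$, then $b\ge2a$. Take $\delta=b$ and the $M\ge0$ for which $2a\le\delta_M<4a$.
- If $L\ge2^{19}$, then $a\ge2b$. Take $\delta=2b$ and $M=0$, so that $\delta_M\le a$.

In both cases the intervals $[\delta_j/2,\delta_j]$, $0\le j\le M$, lie between $a$ and $b$. The entropy is nonincreasing in its scale, so (4) gives $S\le2c_2L/c_3$. In particular, each $H_j$ is finite and $H_0/n\le S^2/b^2\le2c_2^2L$. Using (5), we find

$$
R\le
\begin{cases}
\Big(\dfrac1{32c_3}+8c_2^2+\dfrac6{c_3^2}+\dfrac{46c_2}{c_3}\Big)L\le0.07L,&L\le2^{15},\\[2ex]
\Big(\dfrac1{128c_3}+8c_2^2\Big)L\le0.001L,&L\ge2^{19}.
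\end{cases}\tag{13}
$$

*Slicing by the penalty.* We claim that for each integer $s\ge1$, outside an event of probability at most $2\exp(-sn\eta^2/5000)$,

$$
\ell_n(p)<-\tfrac34d^2(p,p^0)+\tfrac14s\eta^2\quad\text{for all }p\in\mathcal F\text{ with }\lambda J(p)\le s\eta^2.\tag{14}
$$

Suppose first that $\lambda>0$. These densities belong to $\mathcal F_k$ for $k=\lceil s\eta^2/\lambda\rceil$, and $L_k\le2s\eta^2$. If $2^{15}<L_k<2^{19}$, increase $k$ until $L_k$ first reaches $2^{19}$. Since $\lambda\le1$, this multiplies $L_k$ by at most 17. In every case (13) gives $R\le0.14s\eta^2$. Lemma 1 with $z=s\eta^2/5000$ now proves the claim, because $0.14+516/5000<1/4$.

If $\lambda=0$, then $L_k\le\eta^2\le1$ for all $k$, so the same probability bound holds on each $\mathcal F_k$. The events that the inequality in (14) fails on $\mathcal F_k$ increase with $k$. The claim follows by continuity from below.

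*Comparison with $p^*$.* Since $\gamma\le\eta^2$, Markov's inequality for $\exp\{-\alpha n\ell_n(p^*)\}$ gives

$$
\Pr\big(\ell_n(p^*)<-\tfrac98\eta^2\big)\le(1+\alpha\gamma)^ne^{-9\alpha n\eta^2/8}\le e^{-\alpha n\eta^2/8}.\tag{15}
$$

Suppose that $\ell_n(p^*)\ge-\frac98\eta^2$ and that (14) holds for all $s$. Choose $s\ge1$ with $(s-1)\eta^2\le\lambda J(\widehat p)<s\eta^2$. By (3),

$$
\ell_n(\widehat p)\ge\ell_n(p^*)-\lambda J(p^*)+\lambda J(\widehat p)\ge\big(s-\tfrac94\big)\eta^2.
$$

Together with (14), this gives $d^2(\widehat p,p^0)<(3-s)\eta^2\le2\eta^2$.

Finally, put $q=e^{-cn\eta^2}$. We may assume that $q\le1/4$, since otherwise (7) is trivial. The excluded events have total probability at most $q+2\sum_{s\ge1}q^s\le4q$. □

**Proof of the Remark.** The restriction (5) served only to obtain $R\le0.14s\eta^2$. For arbitrary constants, let $\kappa$ be the coefficient in parentheses in the first line of (13), so that $R\le\kappa L$ in both cases. Put $K=\max\{1,125\kappa(1+c_1)\}$. With penalty weight $K\lambda>0$ and $\eta^2\ge K\epsilon^2$, the index $k=\lceil s\eta^2/(K\lambda)\rceil$ satisfies $L_k\le(1+c_1)s\eta^2/K$. After the same possible increase of $k$,

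$$
R\le17\kappa(1+c_1)s\eta^2/K\le0.14s\eta^2.
$$

To cover $\lambda=0$, enlarge $K$ if necessary so that $K\ge c_1$. Then $L_k\le c_1\eta^2/K\le1$ for every $k$, and the same bound on $R$ holds. The rest of both proofs is unchanged. □

## References

[1] R. F. Bass. Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70:591–608, 1985.

[2] L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97:113–150, 1993.

[3] F. Chen, Y. Bai, and S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. In *International Conference on Learning Representations*, 2023.

[4] S. X. Cohen and E. Le Pennec. Conditional density estimation by penalized likelihood model selection and applications. *arXiv preprint arXiv:1103.2021*, 2011.

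[5] B. Dai, X. Shen, and W. Wong. Coupled generation. *Journal of the American Statistical Association*, 117(539):1243–1253, 2022.

[6] T. Kaji. The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. *arXiv preprint arXiv:2601.17860*, 2026.

[7] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15, 2003.

[8] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15(3):897–919, 1987.

[9] D. Pollard. Maximal inequalities via bracketing with adaptive truncation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38(6):1039–1052, 2002.

[10] X. Shen. On the method of penalization. *Statistica Sinica*, 8(2):337–357, 1998.

[11] X. Tian and X. Shen. Statistical gains from looped estimation under parameter budgets. *arXiv preprint arXiv:2609.25778*, 2026.

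[12] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[13] S. van de Geer and J. Lederer. The Bernstein–Orlicz norm and deviation inequalities. *Probability Theory and Related Fields*, 157:225–250, 2013. arXiv:1111.2450.

[14] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[15] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23(2):339–362, 1995.

[16] T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210, 2006.
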